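# Personalization in Gaussian Random Subspaces: Up to Constants, Dimension Is KL Divergence per Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning becomes cheap when all client models lie in one low-dimensional random subspace. However, the dimension is chosen by experiment, and existing theory locates it only for special losses, such as convex ones. In this paper we determine it, up to universal constant factors, for a dense Gaussian expansion matrix and every distribution over model parameters. We ask how many columns of the matrix are needed, on average, for a unit-norm combination of them to have exactly a prescribed distribution, with the randomness of the matrix included. The answer is one plus a *multiscale KL divergence*: perturb the posterior and a Gaussian prior by noise of size $e^{-j}$, divide the positive part of the log-likelihood ratio by $j$, and take the expected supremum over $j$. The constants do not depend on the number of parameters. The formula is asymptotically exact when it tends to infinity and the divergence at each fixed noise level is negligible in comparison. As consequences we characterize, again up to constants, the intrinsic dimension of every Borel loss landscape and the dimension needed to personalize from unlabeled data. The results concern which models exist in the subspace; they do not give an efficient training method.

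## 1 Introduction

In federated learning, clients train models together while keeping their data on their own devices [21]. When the clients' distributions differ, each needs its own model. Zakerinia, Scott and Lampert [28] showed that such a model can be generated from unlabeled data alone. Their method, FLowDUP, maps a client's inputs to a vector $v\in\mathbb R^k$ and uses the parameters $\theta_0+Pv$, where $P$ is a random matrix shared by all clients. With $k=10^4$, this works even for a network with about a thousand times as many parameters.

Their PAC-Bayesian bound explains why a model generalizes if it fits the data. It leaves open why a subspace drawn without looking at the data should contain good models, and how large it has to be. The same question underlies the *intrinsic dimension* of Li et al. [18]. It is answered for convex low-loss regions [1, 4]. For non-convex regions, Gaussian width gives a necessary condition [14], which can be very far from sufficient.

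In this paper we answer the question up to constant factors, for Gaussian $P$ and arbitrary losses and posteriors. **The required dimension is the largest amount of information that a model carries per digit of precision.** PAC-Bayes bounds charge for the total information, whereas a subspace supplies about $k$ new nats each time the precision improves by a factor of $e$. We prove that this budget is the only obstruction.

Our contributions are the following.

- We introduce the multiscale KL divergence and prove that it determines, up to universal constants, the expected number of Gaussian directions needed to reproduce any posterior exactly with unit-norm coefficients.
- We prove that the ratio of the two quantities tends to one when fine scales dominate and the divergence tends to infinity.
- We characterize the intrinsic dimension of every Borel loss up to universal constants, with no restriction on the coefficients.
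- We show that, up to constants, the dimension of a personalization rule is a population term plus the information per scale that the model retains about the client's unlabeled data.

## 2 Background

**Notation** Models have parameters in $\mathbb R^d$. We write $\gamma=\mathcal N(0,\mathrm{Id})$, $|\cdot|$ for the Euclidean norm, and $x^\pm=\max(\pm x,0)$. For a finite measure $\mu$, let $\mu^\sigma=\mu*\mathcal N(0,\sigma^2\mathrm{Id})$. Logarithms are natural. The letter $C$ denotes a positive universal constant that may change between occurrences, and $x\asymp y$ means $x/C\le y\le Cx$. No constant depends on $d$.

A *posterior* is any probability measure on $\mathbb R^d$, possibly singular. PAC-Bayes bounds measure its complexity by its KL divergence from a prior. We consider isotropic Gaussian priors centered at the initialization, and choose coordinates in which the prior is $\gamma$.

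**Learning in a subspace** Let $g=(g_1,g_2,\dots)$ be independent samples from $\gamma$. The expansion matrix with $k$ columns is $P_k=(g_1,\dots,g_k)$. Its range is a uniformly random subspace. Put
$$\Sigma_k=\{P_kv:\ v\in\mathbb R^k,\ |v|=1\}.$$
These compact sets increase with $k$. For a fixed unit vector $v$, the model $P_kv$ is a sample from the prior, so fixing $|v|$ amounts to fixing the prior variance. Section 5.1 removes this normalization.

## 3 Personalization in a random subspace

### 3.1 The dimension of a posterior

A learner chooses $v$ after seeing the matrix, and can therefore give $P_kv$ a distribution other than the prior.

A *realization* of a posterior $Q$ is a coupling of $\theta\sim Q$ with $g$. Its length is
$$K=\inf\{k\ge1:\theta\in\Sigma_k\},\qquad \inf\emptyset=\infty .$$
Taking infima over all realizations, we define
$$\dim(Q)=\inf\mathbb E K,\qquad \operatorname{err}_k(Q)=\inf\mathbb P(K>k).$$
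A realization of finite length is a randomized procedure that looks at $g$ and outputs a unit vector $v\in\mathbb R^K$ with $P_Kv\sim Q$. This distribution is taken over both $g$ and the procedure's own randomness. Because it equals $Q$ exactly, the expectation of every loss is preserved, including discontinuous ones.

### 3.2 The multiscale KL divergence

Let $\theta\sim Q$ and let $B$ be an independent standard Brownian motion in $\mathbb R^d$. For integers $j\ge1$, define
$$\sigma_j=e^{-j},\qquad \tilde\theta_j=\theta+B_{\sigma_j^2},\qquad 
\iota_j=\log\frac{dQ^{\sigma_j}}{d\gamma^{\sigma_j}}(\tilde\theta_j).$$
The mean of $\iota_j$ is $\mathrm{KL}_j(Q):=\mathrm{KL}(Q^{\sigma_j}\|\gamma^{\sigma_j})$. This is the PAC-Bayes complexity that remains when parameters are resolved only to precision $e^{-j}$. The *multiscale KL divergence* is
$$\mathrm{MKL}(Q)=\mathbb E\Delta,\qquad \Delta=\sup_{j\ge1}\frac{\iota_j^+}{j}.$$
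We show in Appendix B that
$$\sup_j\frac{\mathrm{KL}_j(Q)}{j}\le\mathrm{MKL}(Q)\le \mathrm{KL}(Q\|\gamma)+2. \tag{1}$$

### 3.3 Model generation

Let $X$ be the unlabeled dataset of a random client, independent of $g$. To avoid measurability questions we let $X$ take countably many values, as data stored at finite precision does. A *personalization rule* assigns a posterior $Q_X$ to each dataset.

We allow a hypernetwork to be any randomized map from $(X,g)$ to a unit vector $v$, whose number of coordinates may vary. It *implements* the rule if $\sum_l v_lg_l\sim Q_X$ for every $X$. All clients use the same $g$, and each runs its own realization. The infimum of the expected output dimension is therefore $\mathbb E\dim(Q_X)$.

## 4 Theory

This section states our two main results. Their proofs are in Appendix A.

**Theorem 4.1.** *For every $d$ and every posterior $Q$ on $\mathbb R^d$,*
$$\frac{1+\mathrm{MKL}(Q)}{33}\le\dim(Q)\le C\big(1+\mathrm{MKL}(Q)\big). \tag{2}$$
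*Moreover, for every integer $k\ge1$,*
$$\mathbb P(\Delta>32k)-e^{-k}\le\operatorname{err}_k(Q)\le\mathbb P(\Delta>k/C)+3e^{-k/C}. \tag{3}$$

The constant factor is lost only at coarse scales.

**Theorem 4.2.** *For every posterior $Q$ with $\mathrm{MKL}(Q)<\infty$ and every integer $J\ge16$,*
$$\big|\dim(Q)-\mathrm{MKL}(Q)\big|\le C\Big(\frac{\log J}{J}\,\mathrm{MKL}(Q)+\mathrm{KL}_J(Q)+\log J\Big).$$
*In particular, $\dim/\mathrm{MKL}\to1$ along any sequence of posteriors, in any ambient dimensions, for which $\mathrm{MKL}$ is finite and tends to infinity and $\mathrm{KL}_J=o(\mathrm{MKL})$ for each fixed $J$.*

**Discussion.** Inequality (2) treats an output dimension that may vary. Inequality (3) treats a fixed dimension, as used by FLowDUP. Both hold for each individual posterior. Three examples, verified in Appendix B, show how the formula behaves.

1. *A shifted prior.* For $Q=\mathcal N(m,\mathrm{Id})$ we have $\dim(Q)\asymp1+|m|^2$. The information is visible at the coarsest scale, and KL has the right order.

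2. *Pinned parameters.* Set $r\ge1$ coordinates to zero and draw the others from the prior. Then KL is infinite, while $\dim(Q)\asymp r$. Here the codimension has the right order.

3. *Prescribed digits.* Condition $\gamma$ on $\lfloor x_i/\varepsilon\rfloor$ being even for $i=1,\dots,r$. Then KL equals $r\log2$ and the support has codimension zero. If $\varepsilon\to0$ and $r/\log(1/\varepsilon)\to\infty$, then
$$\dim(Q)=(1+o(1))\,\frac{r}{\log_2(1/\varepsilon)}.$$
Neither KL nor codimension has the right order, because an intermediate scale decides the answer.

Two difficulties shape the proof. For the lower bound, a Euclidean covering of $\Sigma_k$ would introduce a factor $\log d$. We avoid it by continuing the coefficient vector to $\mathbb C^k$. For the upper bound, spending fresh columns on each scale would require infinitely many. We instead use one block of columns for all scales at once. This reduces the task to hitting a set whose prior probability is only exponentially small in the dimension, and a second block hits that set. A matching theorem then turns hitting into exact sampling.

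## 5 Consequences

The proofs for this section are in Appendix B.

### 5.1 The intrinsic dimension of a loss landscape

Fix a Borel loss $L$, a target value $\tau$ and an initialization $\theta_0$. Assume that $A=\{\theta:L(\theta)\le\tau\}$ is nonempty and does not contain $\theta_0$. Say that dimension $k$ *succeeds* if $\theta_0+P_kv\in A$ for some $v\in\mathbb R^k$ of any norm. Let $k^*$ be the smallest dimension that succeeds with probability at least $1/2$, and let
$$\mathcal C=\{\lambda(\theta-\theta_0):\theta\in A,\ \lambda>0\}.$$

**Corollary 5.1.** *We have*
$$k^*\asymp1+\inf\{\mathrm{MKL}(Q):Q(\mathcal C)=1\}.$$
*For $\delta\in(0,1)$, every $k\ge C(k^*+\log(1/\delta))$ succeeds with probability at least $1-\delta$.*

For $n$ clients with thresholds $k_i^*$, one shared matrix with $C(\max_i k_i^*+\log(n/\delta))$ columns therefore serves all of them with probability at least $1-\delta$.

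### 5.2 Unlabeled clients

Given a personalization rule, draw $\theta\sim Q_X$ and let $\bar Q=\mathbb E Q_X$ be its distribution across the population. Define
$$i_j=\log\frac{dQ_X^{\sigma_j}}{d\bar Q^{\sigma_j}}(\tilde\theta_j),\qquad \mathrm{MI}=\mathbb E\sup_{j\ge1}\frac{i_j^+}{j}.$$
The mean of $i_j$ is the mutual information $I(X;\tilde\theta_j)$ between the unlabeled data and the perturbed model.

**Corollary 5.2.** *Every personalization rule satisfies*
$$\mathbb E\dim(Q_X)\asymp\dim(\bar Q)+\mathrm{MI}.$$
*In addition:*

*(a) $\mathbb E\dim(Q_X)\le C(1+\mathbb E\,\mathrm{KL}(Q_X\|\gamma))$.*

*(b) $\mathrm{MI}\le I(X;\theta)+2$.*

*(c) Suppose $\theta=\Gamma(z(X))$, where $z(X)$ lies in the unit ball of $\mathbb R^r$ and $\Gamma$ is a random $\Lambda$-Lipschitz map independent of $X$, with $\Lambda\ge2$. Then $\mathrm{MI}\le Cr\log\Lambda$.*

The first term is the cost of producing the model of some client, without control over which one. The second is the cost of producing the right client's model. By (b), it is at most $\log M+2$ if the rule distinguishes only $M$ client types. By (c), it is also small for a rule that acts through a low-dimensional dataset embedding.

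Part (a) connects the two ingredients of [28]. An average KL divergence of client posteriors is the kind of term that its generalization bound controls. Whenever this average is small for an isotropic Gaussian prior on the full parameter space, a low-dimensional implementation exists.

### 5.3 Additional consequences

A *noisy path* for $Q$ is a process
$$Y_s=W_s+\int_0^su_t\,dt,\qquad 0\le s<1,$$
that converges almost surely, as $s\to1$, to a limit $\theta\sim Q$. Here $W$ is a Brownian motion in some filtration, and $u$ is progressively measurable with $\mathcal E_s:=\int_0^s|u_t|^2dt<\infty$ for $s<1$. Noisy gradient descent with total noise variance one is an example, for any number of steps. Put $s_j=1/(1+\sigma_j^2)$.

**Corollary 5.3.**

*(a) With the infimum taken over noisy paths for $Q$,*
$$\dim(Q)\asymp1+\inf\mathbb E\sup_j\frac{\mathcal E_{s_j}}{j}.$$

*(b) For posteriors on separate blocks of parameters,*
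$$\dim(Q_1\otimes\dots\otimes Q_m)\le C\sum_l\dim(Q_l).$$

*(c) Let $\Gamma$ be a random $\Lambda$-Lipschitz map from the unit ball of $\mathbb R^r$ to $\mathbb R^d$, with $\Lambda\ge2$ and $\Gamma(z)\sim\gamma$ for each fixed $z$. Let $z$ now depend arbitrarily on $\Gamma$. Then the distribution $Q$ of $\Gamma(z)$ satisfies $\dim(Q)\le Cr\log\Lambda$.*

By (a), a noisy optimizer may spend energy $k$ each time its remaining noise shrinks by a factor of $e$, and its output still fits in $O(k)$ dimensions. By (b), one dense matrix matches any layer-wise allocation for product posteriors, up to a constant. By (c), a nonlinear random generator with Gaussian marginals saves at most a factor of order $\log\Lambda$.

## 6 Related work

**Learning in a subspace** Li et al. [18] introduced intrinsic dimension experimentally, and Lotfi et al. [19] used random subspaces to obtain PAC-Bayes bounds. Larsen et al. [14] applied Gordon's escape theorem [7] and obtained the threshold $d-w^2$, where $w$ is the Gaussian width of the low-loss directions. As they note, the matching converse [1] needs convexity. For example, a fine finite net of the sphere has nearly maximal width, yet is missed almost surely whenever $k<d$. Cheng et al. [4] recently developed predictors for convex and quadratic regions. Cartis et al. [3] treat non-convex Lipschitz losses through a ball contained in the low-loss set. For convex regions, [1] is more precise than Corollary 5.1. We know of no earlier two-sided estimate with universal constants for arbitrary regions.

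**Exceptional projections** Closest in spirit is the work of Montanari and Zhou [22], who bound the attainable empirical distributions of the coordinates of $P_kv$ when $d/k$ converges. Their bounds involve Wasserstein distance, KL divergence and information dimension. Algorithmic versions of that problem are studied in [23] and by Huang, Sellke and Sun [10]. We characterize the distribution of the entire vector at finite $d$ and $k$, which is needed for losses that are not symmetric in the parameters.

**Theory** Channel simulation reproduces a posterior at a cost of about its KL divergence in communicated nats [8, 17], and has been used to compress networks [9]. Those schemes select one of exponentially many prior samples, whereas we combine a few linearly. Entropy per digit of precision is Rényi's information dimension, whose role in analog compression was established by Wu and Verdú [27]. The slicing theorems of Marstrand and Mattila [20] and capacity criteria for random fields [13] describe when a set is hit with positive probability. They do not by themselves locate the dimension at which that probability becomes large.

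Our second-moment step follows Kaufman's energy method [11]. We also use Föllmer's drift [6, 15] and results of Borell [2], Neeman [24] and Strassen [25]. Absorbing a displacement into added noise adapts the shifted-divergence idea of Feldman et al. [5]. Repeatedly simulating the residual distribution is as in [8].

## 7 Conclusion

We showed that the number of Gaussian random directions needed to reproduce a posterior is, up to universal constants, one plus its multiscale KL divergence. This characterizes, up to constants, the intrinsic dimension of arbitrary Borel losses and the dimension needed for personalization from unlabeled data.

The generality comes with limitations. Our hypernetworks are unrestricted maps, and we do not show that they can be computed efficiently or represented by a small network. They reproduce each client's distribution over the draw of the matrix, but not a prescribed joint distribution of all clients. The constants in the upper bounds are large, and structured expansion matrices are not covered.

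## A Exact sampling in a random subspace

**Known results** Throughout, $Z\sim\gamma$ is independent of everything else. Write
$$T_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}Z\big),\qquad \|f\|_p=\Big(\int |f|^pd\gamma\Big)^{1/p}.$$
Besides Gaussian concentration and standard stochastic calculus [16], we use three theorems.

**(R1)** *Reverse hypercontractivity* [2]. If $f\ge0$, the exponents $q<p<1$ are nonzero, and $0\le\rho\le\sqrt{(1-p)/(1-q)}$, then $\|T_\rho f\|_q\ge\|f\|_p$.

**(R2)** *Noise stability for several vectors* [24]. Let $Y_1,\dots,Y_N$ be jointly Gaussian, each with distribution $\gamma$, with $\mathbb EY_iY_l^\top=c_{il}\mathrm{Id}$ and all $c_{il}\ge0$. For measurable sets $A_i$, the probability $\mathbb P(Y_i\in A_i\text{ for all }i)$ does not decrease when each $A_i$ is replaced by the half-space $\{x:x_1\le t_i\}$ of the same Gaussian measure.

**(R3)** *Strassen's theorem* [25], [26, Theorem 1.27]. Let $\mu,\nu$ be probability measures on Polish spaces and $R$ a closed subset of the product. The minimum of $\pi(R^c)$ over couplings $\pi$ equals
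$$\sup_{A\text{ closed}}\big[\mu(A)-\nu\{y:(x,y)\in R\text{ for some }x\in A\}\big].$$

**Regular measures** For a finite measure $\mu$, define
$$\chi_\sigma(\mu)=\int\Big(\frac{d\mu^\sigma}{d\gamma^\sigma}\Big)^2d\gamma^\sigma
=\sup\Big\{\Big(\int\phi\,d\mu^\sigma\Big)^2:\phi\ge0,\ \int\phi^2d\gamma^\sigma\le1\Big\}. \tag{4}$$
Let $T_\rho\mu$ be the $\gamma$-density of the image of $\mu\otimes\gamma$ under $(x,z)\mapsto\rho x+\sqrt{1-\rho^2}z$. It agrees with $T_\rho f$ when $\mu=f\gamma$. Rescaling gives
$$\chi_\sigma(\mu)=\|T_\rho\mu\|_2^2\quad\text{for }\rho^2=1/(1+\sigma^2). \tag{5}$$
Since $T_\rho T_{\rho'}=T_{\rho\rho'}$ and $T_\rho$ contracts $L^2(\gamma)$, the quantity $\chi_\sigma$ is nonincreasing in $\sigma$.

For $a\ge1$ and $b\ge0$, call a probability measure *$(a,b)$-regular* if
$$\chi_\sigma(\mu)\le e^a\max\{1,(4\sigma)^{-b}\}\quad\text{for all }\sigma>0.$$
If $\mu$ is $(a,b)$-regular, every probability measure $\nu\le e^c\mu$ is $(a+2c,b)$-regular.

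Finally, $\dim$ and $\operatorname{err}_k$ are convex under countable mixtures: first draw the component, then use a realization of that component.

### A.1 The lower bound

**Lemma A.1.** *Let $0<\sigma\le1$ and $\phi\in L^2(\gamma^\sigma)$, and put $\phi^\sigma(x)=\mathbb E\phi(x+\sigma Z)$. Then*
$$\mathbb E\sup_{x\in\Sigma_k}|\phi^\sigma(x)|^2\le(9/\sigma)^{k+2}\int\phi^2d\gamma^\sigma .$$

*Proof.* Put $\rho=(1+\sigma^2)^{-1/2}$, $\epsilon=\rho\sigma$ and $\psi(y)=\phi(y/\rho)$. Then $\rho^2+\epsilon^2=1$, $\phi^\sigma=T_\rho\psi$ and $\|\psi\|_2^2=\int\phi^2d\gamma^\sigma$. For fixed $x$, the value $T_\rho\psi(x)$ is continuous in $\psi\in L^2(\gamma)$. By Fatou's lemma we may therefore assume that $\psi$ is a polynomial.

For real $z$ in the unit ball of $\mathbb R^k$, let
$$F(z)=\mathbb E_Z\,\psi\big(P_kz+\sqrt{1-z\cdot z}\,Z\big).$$
Odd powers of the square root have expectation zero. Hence $F$ is a polynomial with real coefficients, and it extends to $\mathbb C^k$. For a real unit vector $v$, we have $F(\rho v)=\phi^\sigma(P_kv)$.

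Let $\psi_l$ be the Hermite component of $\psi$ of degree $l$. With independent copies of $Z$, the arguments of $\psi$ at real points $z,z'$ are standard Gaussian vectors with correlation $z\cdot z'$. Thus
$$\mathbb EF(z)F(z')=\sum_l\|\psi_l\|_2^2\,(z\cdot z')^l.$$
This polynomial identity also holds for complex arguments. Taking $z'=\bar z$ gives $\mathbb E|F(z)|^2\le\|\psi\|_2^2$ on the complex unit ball.

For a real unit vector $v$, consider the ellipsoid
$$U_v=\big\{\rho v+\lambda v+\zeta:\ \lambda\in\mathbb C,\ \zeta\in\mathbb C^k,\ \zeta\cdot v=0,\ |\lambda|^2/\epsilon^2+|\zeta|^2\le\epsilon^2/9\big\}.$$
Its points satisfy $|z|^2\le\rho^2+2\epsilon^2/3+\epsilon^2/9\le1$. Hence it lies in
$$U=\{z:|z|\le1,\ |\operatorname{Im}z|\le\epsilon/3\}.$$
Write $\omega_l$ for the volume of the unit ball of $\mathbb R^l$. Then
$$\operatorname{vol}U_v=\omega_{2k}(\epsilon/3)^{2k}\epsilon^2,\qquad 
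\operatorname{vol}U\le\omega_k^2(\epsilon/3)^k\le2^k\omega_{2k}(\epsilon/3)^k .$$
The last step holds because a product of two unit balls lies in a ball of radius $\sqrt2$.

The set $U_v-\rho v$ is invariant under multiplication by complex numbers of modulus one. The average of $F$ over $U_v$ is therefore $F(\rho v)$. By Jensen's inequality, for all $v$ simultaneously,
$$|F(\rho v)|^2\le\frac1{\operatorname{vol}U_v}\int_U|F|^2 .$$
The right side does not depend on $v$, and its expectation is at most $(6/\epsilon)^k\epsilon^{-2}\|\psi\|_2^2$. The claim follows from $\epsilon\ge\sigma/\sqrt2$. ∎

**Proposition A.2.** *For every realization of $Q$, with $B$ independent of $(\theta,g)$, there is a random variable $\xi_0\ge0$ such that $\mathbb P(\xi_0>y)\le e^{-y}$ for $y\ge0$ and*
$$\iota_j\le(K+4)(j+5)+2\xi_0\quad\text{for all }j.$$

*Proof.* The set $H=\{dQ^{\sigma_j}/d\gamma^{\sigma_j}>e^\lambda\}$ has $\gamma^{\sigma_j}(H)\le e^{-\lambda}$. Lemma A.1 for its indicator gives
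$$\mathbb P(\iota_j>\lambda,\ K=k)\le\mathbb E\sup_{\Sigma_k}(\mathbf 1_H)^{\sigma_j}\le\exp\frac{(k+2)(j+3)-\lambda}{2}.$$
For $\lambda=(k+4)(j+5)+2y$, this is at most $e^{-k-j-y}$. Sum over $j,k\ge1$ and take $\xi_0=\frac12\sup_j\big(\iota_j-(K+4)(j+5)\big)^+$, which is zero when $K=\infty$. ∎

### A.2 Realizing regular measures

**Lemma A.3.** *Let $\mu$ be $(a,b)$-regular and let $A$ be closed with $\mu(A)=1$. If $k\ge b+400a$, then $\mathbb P(\Sigma_k\cap A=\emptyset)\le e^{-a}$.*

*Proof.* Let $A_\eta$ be the closed $\eta$-neighborhood of $A$. Since $\Sigma_k$ is compact, it suffices to prove the bound for every $A_\eta$ with $\eta>0$.

For $\rho<1$ close to one, the measure with density $T_\rho\mu$ gives $A_\eta$ mass at least $1/e$. By (5), it is $(a,b)$-regular and its density is in $L^2(\gamma)$. Conditioning it on $A_\eta$ gives an $(\alpha,b)$-regular measure $\nu=f\gamma$, where $\alpha=a+2$ and $f\in L^2(\gamma)$ vanishes outside $A_\eta$.

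Let $m=\lceil b\rceil+1$, and let $P'$ consist of the first $m+1$ columns. For $w$ uniform on $S^m\subset\mathbb R^{m+1}$, define
$$N(P',x)=\mathbb E_wf\Big(\frac{x+P'w}{\sqrt2}\Big).$$
Below, $x\sim\gamma$ is independent of $P'$.

*Step 1: the second moment.* Let $\vartheta$ be the angle between independent copies $w,w'$, and put $t=\tan(\vartheta/2)$. The two corresponding arguments of $f$ have correlation $(1+\cos\vartheta)/2=1/(1+t^2)$. By (5), $\mathbb EN^2=\mathbb E\chi_t(\nu)$.

A cap of angle $\vartheta_0\le\pi/2$ in $S^m$ has probability at most $\sin^m\vartheta_0$. Hence $\mathbb P(t\le y)\le(2y)^m$ for all $y>0$, and
$$\mathbb E(2t)^{-b}\le\int_0^1y^{-b/m}dy=\frac m{m-b}\le b+1 .$$
It follows that $\mathbb EN^2\le e^\alpha(1+2^{-b}(b+1))\le e^{2\alpha}$. By Markov's inequality, $\mathbb E_xN^2\le e^{3\alpha}$ except with probability $e^{-\alpha}$ over $P'$.

*Step 2: the conditional first moment.* Put
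$$M=\mathbb E_xN=\mathbb E_w(T_{1/\sqrt2}f)(P'w),\qquad h=T_{\sqrt{3/4}}f .$$
Regularity at $\sigma^2=1/3$ gives $\|h\|_2^2\le e^\alpha$. Hölder's inequality gives
$$1=\int h\,d\gamma\le\Big(\int h^{1/5}d\gamma\Big)^{5/9}\Big(\int h^2d\gamma\Big)^{4/9},$$
so $\int h^{1/5}d\gamma\ge e^{-4\alpha/5}$. Apply (R1) to $h$ with $p=1/5$, $q=-1/5$ and $\rho^2=2/3$. Together with Jensen's inequality, this yields
$$\mathbb EM^{-1/5}\le\int(T_{1/\sqrt2}f)^{-1/5}d\gamma\le e^{4\alpha/5}.$$
Thus $M\ge e^{-9\alpha}$ except with probability $e^{-\alpha}$.

The function $N(P',\cdot)$ vanishes outside the closed set
$$H=\{x:(x+P'w)/\sqrt2\in A_\eta\text{ for some }w\in S^m\}.$$
By Cauchy–Schwarz, with probability at least $1-2e^{-\alpha}$ we have
$$\gamma(H)\ge M^2/\mathbb E_xN^2\ge e^{-21\alpha}.$$

*Step 3: hitting $H$.* Fix such a $P'$. Take one further column $g'$ and a further block $P''$ of $l=\lceil126\alpha\rceil$ columns. For unit $z\in\mathbb R^l$, put $Y_z=(g'+P''z)/\sqrt2$. These vectors are standard Gaussian, with nonnegative correlations $(1+z\cdot z')/2$.

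The half-space $\{x_1\le t_0\}$ with the same measure as $H^c$ has $t_0\le\sqrt{42\alpha}$. Apply (R2) to finite sets of $z$ that increase to a dense subset of the sphere. For independent standard Gaussians $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^l$, we obtain
$$\mathbb P(Y_z\notin H\text{ for all }z\mid P')\le\mathbb P\big(\zeta_0+|\zeta|\le\sqrt{84\alpha}\big)\le e^{-\alpha}.$$
The last step is Gaussian concentration: $\zeta_0+|\zeta|$ is $\sqrt2$-Lipschitz, and its mean is at least $\sqrt{l-1}\ge\sqrt{84\alpha}+2\sqrt\alpha$.

Except with probability $3e^{-\alpha}\le e^{-a}$, the set $A_\eta$ therefore contains a point
$$g'/2+P''z/2+P'w/\sqrt2 .$$
Its coefficient vector has norm one and uses $m+l+2\le b+400a$ columns. ∎

**Lemma A.4.** *If $\mu$ is $(a,b)$-regular, then $\operatorname{err}_k(\mu)\le e^{-a}$ for $k\ge b+1200a$, and*
$$\dim(\mu)\le b+C\big(a+\log(1+b)\big).$$

*Proof.* The relation $\theta\in\Sigma_k$ is closed in $(\theta,P_k)$. By (R3), the infimum defining $\operatorname{err}_k(\mu)$ is attained and equals
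$$\sup_{A\text{ closed}}\big[\mu(A)-\mathbb P(\Sigma_k\cap A\ne\emptyset)\big].$$
Sets with $\mu(A)\le e^{-a}$ contribute at most $e^{-a}$. For any other set, $\mu(\cdot\mid A)$ is $(3a,b)$-regular, so Lemma A.3 bounds the contribution by $e^{-3a}$. This proves the first claim.

For the second, we run independent rounds on consecutive blocks of columns. Put $a_i=3^{i-1}a$ and $\mu_1=\mu$. Suppose that $\mu_i$ is $(a_i,b)$-regular. Couple $\theta^{(i)}\sim\mu_i$ with a block of $k_i=\lceil b+1200a_i\rceil$ columns as above. Using an extra coin, enlarge the failure event to an event $F_i$ of probability exactly $e^{-a_i}$.

Let $\mu_{i+1}$ be the distribution of $\theta^{(i)}$ given $F_i$. Then $\mu_{i+1}\le e^{a_i}\mu_i$, so it is $(a_{i+1},b)$-regular. Also,
$$\mu_i=\mathbb P(\theta^{(i)}\in\cdot\,,F_i^c)+e^{-a_i}\mu_{i+1}.$$
Output $\theta^{(i)}$ from the first round in which $F_i$ does not occur. Iterating the last identity shows that the output has distribution $\mu$. Giving the earlier blocks zero coefficients, we get
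$$\mathbb EK\le k_1+\sum_{i\ge2}e^{-a_{i-1}}k_i\le(1+2e^{-a})b+Ca .$$
Apply this with $a+\log(1+b)$ in place of $a$. ∎

### A.3 Decomposing a posterior into regular measures

Fix a noisy path for $Q$, as defined in Section 5.3. Put
$$I_s=\int_0^su_t\cdot dW_t,\qquad \ell_s=I_s+\tfrac12\mathcal E_s,\qquad D_s=\lim_{s'\uparrow1}\int_s^{s'}u_t\,dt .$$
We write $\ell(j)$, $\mathcal E(j)$ and $D(j)$ for the values at time $s_j$. Define
$$\xi=\sup_{s<1}\max\big\{I_s-\tfrac12\mathcal E_s,\ -\tfrac12I_s-\tfrac18\mathcal E_s\big\}\ge0 .$$
The exponentials of both terms are nonnegative supermartingales that start at one. Thus $\mathbb P(\xi>y)\le2e^{-y}$. Rearranging the definition gives
$$\mathcal E_s\le4\ell_s+8\xi,\qquad \ell_s\le\mathcal E_s+\xi. \tag{6}$$
Since $\mathcal E$ is nondecreasing, it follows that
$$\max_{j\le J}\ell(j)^+\le4\ell(J)^++9\xi. \tag{7}$$

**Lemma A.5.** *For every event $G$, every $s<1$ and every $\sigma>0$, the measure $\mu=\mathbb P(\theta\in\cdot\,,G)$ satisfies*
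$$\chi_\sigma(\mu)\le\mathbb E\big[\mathbf 1_G\exp(\ell_s+|D_s|^2/\sigma^2)\big].$$

*Proof.* Write $\theta=V+D_s$, where $V=W_1+\int_0^su_tdt$. For every measurable $\psi\ge0$,
$$\mathbb E[e^{-\ell_s}\psi(V)]\le\int\psi\,d\gamma .$$
Indeed, Girsanov's theorem gives equality if the drift is stopped when its energy reaches a fixed level. Restrict that equality to the event that stopping has not occurred by time $s$, and let the level tend to infinity.

Put $R=\ell_s+D_s\cdot Z/\sigma+|D_s|^2/(2\sigma^2)$. For $\phi\ge0$, shifting the Gaussian variable $Z$ gives
$$\mathbb E\big[e^{-R}\phi(\theta+\sigma Z)^2\big]=\mathbb E\big[e^{-\ell_s}\phi(V+\sigma Z)^2\big]\le\int\phi^2d\gamma^\sigma .$$
By Cauchy–Schwarz,
$$\Big(\int\phi\,d\mu^\sigma\Big)^2\le\mathbb E[\mathbf 1_Ge^R]\int\phi^2d\gamma^\sigma.$$
Integrating $e^R$ over $Z$ and using (4) proves the claim. ∎

**Lemma A.6.** *Let $q\ge0$ be an integer, $a\ge1$ and $b\ge0$. Suppose that, on an event $G$ of positive probability,*
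$$\xi\le a\quad\text{and}\quad \ell(j)\le a+b(j-q-3)^+\ \text{ for all }j\ge1 .$$
*Then the distribution of $\theta$ given $G$ is $(a',b')$-regular, where*
$$a'=C(a+e^{-2q}b)+\log\frac1{\mathbb P(G)},\qquad b'=(1+Ce^{-2q})b .$$

*Proof.* Fix $i\ge1$ and put $j=i+q$. On $G$, (6) gives, for all integers $p\ge0$,
$$\mathcal E(j+p+1)\le12(p+1)\big(a+b+b(i-3)^+\big).$$
Since $s_{l+1}-s_l\le e^{-2l}$, Cauchy–Schwarz on each time interval yields
$$|D(j)|\le\sum_{p\ge0}e^{-j-p}\sqrt{\mathcal E(j+p+1)}\le Ce^{-j}\sqrt{a+b+b(i-3)^+}.$$
Let $\mu$ be the conditional distribution. Lemma A.5 with $s=s_j$ and $\sigma=\sigma_i$ now shows that
$$\log\chi_{\sigma_i}(\mu)\le\log\frac1{\mathbb P(G)}+a+b(i-3)^++Ce^{-2q}\big(a+b+b(i-3)^+\big)\le a'+b'(i-3)^+ .$$
For general $\sigma$, take the least $i\ge1$ with $\sigma_i\le\sigma$. Then $\chi_\sigma\le\chi_{\sigma_i}$ and $(i-3)^+\le(\log\frac1{4\sigma})^+$. ∎

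**Proposition A.7.** *For any noisy path for $Q$, put $\Delta_\ell=\sup_j\ell(j)^+/j$. For all integers $J\ge16$ and $k\ge1$,*
$$\dim(Q)\le\Big(1+C\frac{\log J}J\Big)\mathbb E\Delta_\ell+C\big(\mathbb E\ell(J)^++\log J\big), \tag{8}$$
$$\operatorname{err}_k(Q)\le\mathbb P(\Delta_\ell>k/C)+3e^{-k/C}. \tag{9}$$

*Proof.* For (8), assume $\mathbb E\Delta_\ell<\infty$. Put $q=\lceil\log J\rceil$, so that $q+3\le J/2$. Define the random integers
$$a=\Big\lceil1+\xi+\max_{j\le J}\ell(j)^+\Big\rceil,\qquad b=\Big\lceil\frac{J}{J-q-3}\Delta_\ell\Big\rceil .$$
For $j\le J$ we have $\ell(j)\le a$. For $j>J$ we have $\ell(j)\le j\Delta_\ell\le b(j-q-3)$. Lemma A.6 therefore applies to each event of positive probability on which $(a,b)$ takes a fixed value.

Apply Lemma A.4 to each conditional distribution and average. Using $\log(1+y)\le y/J+\log J$, we obtain
$$\dim(Q)\le(1+C/J)\,\mathbb Eb+C\big(\mathbb Ea+\log J+H(a,b)\big),$$
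where $H$ denotes Shannon entropy. A nonnegative integer variable with mean $y$ has entropy at most $1+\log(1+y)$. Thus $H(a,b)\le2+\mathbb Ea+\mathbb Eb/J+\log J$. Now (7) and the definition of $b$ give (8).

For (9), let $\kappa\ge1$ and $G=\{\Delta_\ell\le\kappa,\ \xi\le\kappa\}$. Suppose first that $\mathbb P(G)\ge e^{-\kappa}$. Lemma A.6 with $q=0$, $a=3\kappa$ and $b=\kappa$ shows that the distribution of $\theta$ given $G$ is $(C\kappa,C\kappa)$-regular. By Lemma A.4, for $k\ge C\kappa$,
$$\operatorname{err}_k(Q)\le\mathbb P(G^c)+e^{-\kappa}\le\mathbb P(\Delta_\ell>\kappa)+3e^{-\kappa}.$$
If $\mathbb P(G)<e^{-\kappa}$, the middle expression exceeds one, so the bound still holds. Take $\kappa=k/C$. If this is below one, (9) is trivial. ∎

### A.4 Proof of the main theorems

We first construct Föllmer's path, for which $\ell(j)=\iota_j$. Put $Y_0=0$ and
$$Y_s=s\big(\theta+B_{(1-s)/s}\big),\qquad 0<s\le1 .$$
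Given $\theta$, this is a Brownian bridge from $0$ to $\theta$. It is a Brownian motion when $Q=\gamma$.

Given $Y_s$, the earlier path is a Brownian bridge whatever $Q$ is. For $0<s<1$, the path up to time $s$ therefore has the following density with respect to Wiener measure:
$$\frac{dQ^\sigma}{d\gamma^\sigma}(Y_s/s),\qquad \sigma^2=\frac{1-s}s .$$
Under Wiener measure these densities form a strictly positive martingale of mean one. By martingale representation they equal
$$\exp\Big(\int_0^su_t\cdot dY_t-\tfrac12\int_0^s|u_t|^2dt\Big)$$
for a progressively measurable $u$ whose energy is finite at each time $s<1$. By Girsanov's theorem, $W=Y-\int u\,dt$ is a Brownian motion under the actual distribution of $Y$. Thus $Y$ is a noisy path for $Q$, and $\ell_s$ is the logarithm of the density above. In particular, $\ell(j)=\iota_j$ and $\Delta_\ell=\Delta$.

*Proof of Theorem 4.1.* The upper bound in (2) follows from (8) with $J=16$, because $\iota_{16}^+\le16\Delta$. The upper bound in (3) is (9).

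For any realization, Proposition A.2 gives $\Delta\le6(K+4)+2\xi_0$. Since $K\ge1$ and $\mathbb E\xi_0\le1$, we obtain $1+\mathrm{MKL}(Q)\le33\,\mathbb EK$. Also, $K\le k$ and $\xi_0\le k$ together imply $\Delta\le32k$. Hence $\mathbb P(\Delta>32k)\le\mathbb P(K>k)+e^{-k}$. ∎

*Proof of Theorem 4.2.* Since $y(\log y)^-\le1/e$, we have $\mathbb E\iota_J^+\le\mathrm{KL}_J(Q)+1/e$. Thus (8) gives the required bound on $\dim(Q)-\mathrm{MKL}(Q)$.

In the other direction, Proposition A.2 gives
$$\Delta\le\max_{j\le J}\iota_j^++(1+5/J)(K+4)+2\xi_0 .$$
Take expectations, use (7), and take the infimum over realizations. This gives
$$\mathrm{MKL}(Q)-\dim(Q)\le\frac5J\dim(Q)+C\big(1+\mathrm{KL}_J(Q)\big).$$
Bounding $\dim(Q)$ on the right by (2) proves the inequality. For the limit statement, divide by $\mathrm{MKL}$, pass to the limit along the sequence, and then let $J\to\infty$. ∎

## B Proofs of the consequences

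We repeatedly use the following fact. If $\mathbb Ee^{\zeta_j}\le1$ for all $j\ge1$, then a union bound gives
$$\mathbb E\sup_j\frac{\zeta_j^+}j\le\int_0^\infty\min\Big\{1,\sum_{j\ge1}e^{-jy}\Big\}dy=2\log2. \tag{10}$$

**Proof of (1).** The first inequality is immediate. For the second, assume that the KL divergence is finite and put $\iota_\infty=\log\frac{dQ}{d\gamma}(\theta)$. Changing measure from $Q$ to $\gamma$ shows that $\mathbb Ee^{\iota_j-\iota_\infty}\le1$. By (10),
$$\mathrm{MKL}(Q)\le\mathbb E\iota_\infty^++2\log2\le\mathrm{KL}(Q\|\gamma)+1/e+2\log2 .$$
The argument works for any reference probability measure in place of $\gamma$. ∎

**Lemma B.1.** *Let $\Gamma$ be a random $\Lambda$-Lipschitz map from the unit ball of $\mathbb R^r$ to $\mathbb R^d$, with $\Lambda\ge2$. There are probability measures $R_j$ with positive densities, depending only on the distribution of $\Gamma$, with the following property. For any random $z$, the distribution $Q$ of $\theta=\Gamma(z)$ satisfies*
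$$\mathbb E\sup_j\frac1j\Big(\log\frac{dQ^{\sigma_j}}{dR_j}(\tilde\theta_j)\Big)^+\le Cr\log\Lambda .$$
*If $\Gamma(z)\sim\gamma$ for each fixed $z$, then $R_j=\gamma^{\sigma_j}$.*

*Proof.* Take a $(\sigma_j/\Lambda)$-net $N_j$ of the ball with $|N_j|\le(3\Lambda e^j)^r$. Let $R_j$ be the distribution of $\Gamma(z')+\sigma_jZ$, where $z'$ is independent and uniform on $N_j$.

If $|x-x'|\le\sigma_j$, Cauchy–Schwarz gives $\mathbb P(x+\sigma_jZ\in H)^2\le e\,\mathbb P(x'+\sigma_jZ\in H)$ for every measurable $H$. Apply this at the net point nearest to $z$, bound that term by the sum over the net, and average. We obtain
$$Q^{\sigma_j}(H)\le\big(e|N_j|R_j(H)\big)^{1/2}.$$
The log-likelihood ratio in the statement therefore exceeds $\lambda$ with probability at most $(e^{1-\lambda}|N_j|)^{1/2}$. For $\lambda=j(Cr\log\Lambda+2y)$, this is at most $e^{-j(1+y)}$. Sum over $j$ and integrate over $y\ge0$. ∎

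**Proof of Corollary 5.1.** Dimension $k$ succeeds exactly when $\Sigma_k$ meets $\mathcal C$. The cone and the success event are analytic, and hence universally measurable. On success, a point of the intersection can be chosen measurably by the Jankov–von Neumann theorem [12, Theorem 18.1].

Suppose $Q(\mathcal C)=1$ and $\dim(Q)<\infty$. Markov's inequality, applied to a realization with $\mathbb EK\le2\dim(Q)$, gives $k^*\le4\dim(Q)$. Conversely, divide the columns into blocks of size $k^*$ and select a point from the first successful block. Its distribution $Q$ is concentrated on $\mathcal C$ and has $\dim(Q)\le2k^*$. Theorem 4.1 now gives the characterization.

Let $\mu$ be the distribution of the point selected from a single block, conditioned on success. Lemma A.1 and (4) give $\chi_\sigma(\mu)\le4(9/\sigma)^{k^*+2}$ for $\sigma\le1$. Since $\chi_\sigma$ is nonincreasing, $\mu$ is $(Ck^*+\log(1/\delta),\,k^*+2)$-regular. As $\mu(\mathcal C)=1$, Lemma A.4 gives the probability bound. ∎

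**Proof of Corollary 5.2.** Let $\iota_j$ and $\bar\iota_j$ be the log-likelihood ratios of $Q_X$ and $\bar Q$ from Section 3.2, evaluated at the same $\tilde\theta_j$. Then $\iota_j=\bar\iota_j+i_j$, so
$$\iota_j^+\le\bar\iota_j^++i_j^+\le\iota_j^++\bar\iota_j^-+i_j^- .$$
Both $e^{-\bar\iota_j}$ and $e^{-i_j}$ have mean one. By (10),
$$\max\{\mathrm{MKL}(\bar Q),\mathrm{MI}\}-3\le\mathbb E\,\mathrm{MKL}(Q_X)\le\mathrm{MKL}(\bar Q)+\mathrm{MI}.$$
Theorem 4.1 gives the equivalence. Part (a) follows from (1) and (2). Part (b) is (1) with reference measure $\bar Q$, averaged over $X$.

For (c), write
$$i_j=\log\frac{dQ_X^{\sigma_j}}{dR_j}(\tilde\theta_j)+\log\frac{dR_j}{d\bar Q^{\sigma_j}}(\tilde\theta_j).$$
Apply Lemma B.1 to the first term, conditionally on $X$. The measures $R_j$ do not depend on $X$, because $\Gamma$ is independent of it. Apply (10) to the second term. ∎

**Proof of Corollary 5.3.** For (a), inequalities (6) and (8), with $J=16$, give the upper bound on $\dim(Q)$ for every noisy path. For Föllmer's path, (6) gives $\mathbb E\sup_j\mathcal E(j)/j\le4\,\mathrm{MKL}(Q)+16$, and (2) gives the converse.

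For (b), log-likelihood ratios add over the blocks, so $\mathrm{MKL}$ is subadditive. Apply both sides of (2). Part (c) follows from Lemma B.1 and (2). ∎

**The examples of Section 4.** For the shifted prior, $\mathrm{KL}_1=|m|^2/(2+2e^{-2})$ and $\mathrm{KL}=|m|^2/2$. Apply (1) and (2).

For pinned parameters, $\iota_j\le\frac r2\log(1+e^{2j})\le2rj$, while $\mathrm{KL}_1$ is a positive constant times $r$. Hence $\mathrm{MKL}\asymp r$.

For prescribed digits, let $S=\{y\in\mathbb R:\lfloor y/\varepsilon\rfloor\text{ is even}\}$. By symmetry, every centered nondegenerate Gaussian gives $S$ probability $1/2$. At noise level $\sigma\le1$, each constrained coordinate contributes a factor $2p$ to the likelihood ratio, where $p$ is the probability of $S$ under a Gaussian of variance $\sigma^2/(1+\sigma^2)$.

Since $S^c=S+\varepsilon$, the total variation bound for a Gaussian shift gives $|2p-1|\le\varepsilon/\sigma$. Writing $t=\log(1/\varepsilon)$, we get, for $t>2$,
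$$\iota_j\le r\min\{\log2,\ e^{j-t}\},\qquad \Delta\le\frac{r\log2}{t-1}.$$
At $j=\lceil t+\sqrt t\rceil$ we have $\sigma_j/\varepsilon\to0$. A perturbed constrained coordinate then lies in $S$ with probability $1-o(1)$ under the posterior and $1/2$ under the prior. By data processing in each coordinate, $\mathrm{KL}_j\ge(1-o(1))r\log2$.

Thus $\mathrm{MKL}=(1+o(1))r\log2/t$. For fixed $J$, we have $\mathrm{KL}_J\le re^{J-t}=o(\mathrm{MKL})$, so Theorem 4.2 applies. ∎
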